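\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Asc}{\textnormal{\texttt{ASCENT}}}
\newcommand{\Cen}{\textnormal{\texttt{CENTER}}}

\title{A Square-Root Regret Algorithm for Average-Reward\\
Stochastic Games with Hidden Opponent Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{online learning} in zero-sum \emph{stochastic games} with the
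average-reward criterion. The learner knows neither rewards nor transitions, is
never reset, and \emph{never sees the actions of the opponent}. Its goal is to earn
the value of the game, however the opponent plays. Earlier regret bounds for this
criterion require observing the opponent, and even then the known worst-case rate
without irreducibility is $T^{2/3}$. We give an algorithm with regret
$\tO(D\sqrt{S^3AT})$ in games with $S$ states, $A$ learner actions, and diameter $D$.
The dependence on $T$ and $A$ is optimal up to logarithms, and the number of opponent
actions plays no role. If $D$ is unknown, it is replaced by $D^2$. As a special case,
we obtain $\tO(\sqrt K)$ regret, with polynomial dependence on all other parameters,
over $K$ episodes of a simultaneous-move game, improving the $K^{2/3}$ rate
of \citet{tian}. The analysis adapts the interval argument by which \citet{germano}
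bound Lagrange multipliers in constrained MDPs. The algorithm runs in time exponential
in $S$; a polynomial-time variant has regret $\tO(D(SA)^{1/3}T^{2/3})$.
\end{abstract}

\section{Introduction}

\emph{Stochastic games} \citep{shapley} are the standard model of sequential decisions
whose outcomes also depend on another agent. Much of the work on learning in such
games concerns \emph{self-play}, where one algorithm controls both sides. In the
\emph{online} problem \citep{brafman,wei17}, the algorithm controls one side only. It
faces an arbitrary opponent, and it should earn about as much as it could have
secured had it known the game in advance.

The moves of the opponent are often invisible. A bidder does not see competing bids,
a transmitter does not see what a jammer does, and a controller does not see the
disturbance acting on a plant. The learner may not even know which moves the opponent
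has. Moreover, such systems run continuously and cannot be restarted from a fixed
state.

We study the online problem with both of these features. The learner follows a single
trajectory of length $T$, and it observes only the states, its own actions, and its
own rewards. Its \emph{regret} is $T$ times the value of the game, minus the reward it
collects. With one state this is the classical problem of \citet{banos}, and any
adversarial bandit algorithm has regret $\tO(\sqrt T)$. We ask whether that rate
survives when there are many states.

Existing results cover only parts of this question. For the average-reward criterion,
\citet{wei17} observe the opponent and obtain regret of order $T^{2/3}$ in games with
finite diameter. They reach $\sqrt T$ only in irreducible games, and the $\sqrt T$
bound of \citet{jafarnia}, who also observe the opponent, is Bayesian. With hidden
actions, the known results need episodes. \citet{tian} obtain regret of order
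$K^{2/3}$ over $K$ episodes, leaving a gap to the $\sqrt K$ lower bound, and the
adaptive bounds of \citet{liu} have the same worst case. \citet{appel} reach $\sqrt K$
in episodic robust MDPs, where the benchmark lets the opponent react to the current
action of the learner. Appendix~\ref{app:rel} discusses these and other works.

We answer the question positively. To the best of our knowledge, our algorithm is the
first with $\tO(\sqrt T)$ regret in average-reward games with hidden actions. It is
also the first with $\tO(\sqrt K)$ regret and polynomial dependence on the horizon in
episodic simultaneous-move games with hidden actions. Both results follow from one
theorem, in which rewards and transitions may change adversarially at every round.

Our starting point is an idea of \citet{germano} for constrained MDPs. Suppose that
one fixed policy is strictly feasible at every round. If the primal player has low
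regret on an \emph{interval}, then the Lagrangian cannot be small on that interval.
But the dual player moves far only across intervals on which the Lagrangian is small.
Hence the multipliers stay bounded, although no bound is given to the algorithm. We
apply this argument to the multipliers of the \emph{flow constraints}. The hidden
opponent makes those constraints adversarial, and a minimax policy is strictly
feasible for every target reward below the value.

Used with a gradient-like dual player, the argument yields a polynomial-time algorithm
with regret $\tO(T^{2/3})$. To reach $\sqrt T$, we observe that it gives more than a
bound on the norm. Whenever one state runs a deficit on an interval, an entire cone of
multipliers is ruled out. A dual player that chooses a \emph{tropical centerpoint}
\citep{gartner,comaneci} of the remaining multipliers discards a $1/S$ fraction of them
each time. It therefore moves only $\tO(S^2)$ times per target.

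We do not claim that our dependence on $S$ and $D$ is optimal, and we do not know
whether the $\sqrt T$ rate can be attained in polynomial time.
Table~\ref{tab} compares our result with earlier ones.

\begin{table}[htp]
\centering
\caption{Regret against the value of the game, among bounds that are polynomial in all
other parameters. $^\dagger$The rate is $\sqrt T$ in irreducible games.
$^\ddagger$In expectation over a prior on games.}
\label{tab}
\begin{tabular}{l|c|c|c|c}
\toprule
 & no resets & hidden actions & simultaneous moves & regret\\
\midrule
\citet{wei17} & \cmark & \xmark & \cmark & $T^{2/3}$\,$^\dagger$\\
\citet{jafarnia} & \cmark & \xmark & \cmark & $\sqrt T$\,$^\ddagger$\\
\citet{xie} & \xmark & \xmark & \cmark & $\sqrt T$\\
\citet{tian,liu} & \xmark & \cmark & \cmark & $T^{2/3}$\\
\citet{appel} & \xmark & \cmark & \xmark & $\sqrt T$\\
This work & \cmark & \cmark & \cmark & $\sqrt T$\\
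\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

This section introduces the interaction model, the Lagrangian, and the benchmark.

\subsection{Stochastic Games with Hidden Actions}

Let $X$ be a set of $S$ states and $\mathcal A$ a set of $A\ge2$ actions. The learner
knows $X$, $\mathcal A$, and the number of rounds $T$. We write $[T]=\{1,\dots,T\}$,
and $\Delta(\mathcal A)$ for the set of distributions on $\mathcal A$. A \emph{policy}
is a map $\pi:X\to\Delta(\mathcal A)$. Algorithm~\ref{alg:int} describes the
interaction. The adversary may use the whole history and private randomness, but it
does not see the current action $a_t$.

\begin{algorithm}[htp]
\caption{Interaction between the Learner and the Adversary}\label{alg:int}
\begin{algorithmic}[1]
\State The learner observes an arbitrary initial state $x_1$
\For{$t=1,\dots,T$}
\State For each $a\in\mathcal A$, the adversary picks a distribution
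       $\nu_t(\cdot|a)$ on $[0,1]\times X$
\State Without seeing $\nu_t$, the learner draws an action $a_t$
\State The learner observes a reward and a next state
       $(y_t,x_{t+1})\sim\nu_t(\cdot|a_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

We denote by $r_t(a)$ the mean reward and by $P_t(\cdot|a)$ the law of the next state
under $\nu_t(\cdot|a)$. A stochastic game is the special case
$\nu_t(\cdot|a)=\sum_b\mu_t(b)\,\nu(\cdot|x_t,a,b)$, where $\nu$ is a fixed unknown
kernel and $\mu_t$ is the mixed action of the opponent.

\subsection{Lagrangian Function}

In an average-reward MDP, an optimal policy maximizes the reward over occupancy
measures, subject to one flow-conservation constraint per state. Attaching a multiplier
$\lambda(x)$ to the constraint of each state $x$ adds $\lambda(x)-\lambda(x')$ to the
reward of a transition from $x$ to $x'$. We use this function round by round.

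\begin{definition}[Lagrangian function]
For $p\in\Delta(\mathcal A)$ and $\lambda\in\mathbb R^X$, let
\[
\Lag_t(p,\lambda):=\sum_{a\in\mathcal A}p(a)\Big(r_t(a)+
\sum_{x'\in X}P_t(x'|a)\big(\lambda(x_t)-\lambda(x')\big)\Big).
\]
\end{definition}

\subsection{Cumulative Regret}

For $\sigma\ge1$, our benchmark is the largest reward rate that one policy and one
multiplier of size at most $\sigma$ certify at all rounds:
\[
\OPT(\sigma):=\min\Big\{1,\ \max_{\pi}\ \max_{\lambda\in[0,\sigma]^X}\
\min_{t\in[T]}\ \Lag_t\big(\pi(x_t),\lambda\big)\Big\}.
\]
It is computed in hindsight and lies in $[0,1]$. The \emph{cumulative regret} is
\[
R_T(\sigma):=T\cdot\OPT(\sigma)-\sum_{t=1}^Ty_t .
\]
In a stochastic game, $\OPT(\sigma)$ is at least the value per round once $\sigma$
reaches the diameter or the episode length (see Section~\ref{sec:games}).

\subsection{Feasibility Condition}

A \emph{target} $g\in[0,1]$ stands for the long-term constraint that the average reward
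be at least $g$. The following is the counterpart of the adversarial Slater condition
of \citet{germano}.

\begin{condition}\label{cond}
The target $g\in[0,1]$, the precision $\epsilon\in(0,1]$, and the size $\sigma\ge1$
satisfy $g+\epsilon\le\OPT(\sigma)$.
\end{condition}

Under Condition~\ref{cond}, take a pair $(\pi^\circ,\lambda)$ attaining the maximum in
$\OPT(\sigma)$, and round each entry of $\lambda$ down to a multiple of $\epsilon$.
Each difference $\lambda(x)-\lambda(x')$ decreases by at most $\epsilon$. Thus, the
rounded vector $\lambda^\circ$ satisfies
\begin{equation}\label{eq:slater}
\lambda^\circ\in\big(\epsilon\mathbb Z\cap[0,\sigma]\big)^X
\qquad\text{and}\qquad
\Lag_t\big(\pi^\circ(x_t),\lambda^\circ\big)\ge g\quad\forall t\in[T].
\end{equation}
Throughout, $\delta\in(0,1)$ is a confidence parameter, $L:=\ln(4AT^2/\delta)$, and
$c_\sigma$ is the smallest element of $\{1,2,4,\dots\}$ that is at least $\sigma$. In
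particular, $c_\sigma<2\sigma$.

\section{Stochastic Game Optimization Algorithm}

Our algorithm, \emph{primal-dual target search} (PD-TS), tries a sequence of targets,
starting from the most ambitious. Each target is pursued by a subroutine, PD-RUN, in
which a \emph{primal player} selects actions and a \emph{dual player} selects
multipliers. A target is abandoned when the multipliers grow too large.

\subsection{PD-RUN Algorithm}

PD-RUN (Algorithm~\ref{alg:run}) maintains a \emph{scale} $c\in\{1,2,4,\dots\}$ and a
multiplier $\lambda\in[0,c]^X$. We write $\lambda_t$ for the multiplier used at round
$t$. The primal player consists of one copy of the adversarial bandit algorithm EXP3-IX
\citep{neu} per state.

The visits to each state $x$ are split into \emph{intervals}. To \emph{open an
interval at $x$} means to close the previous one, start a fresh copy of EXP3-IX at $x$,
and set two counters $n(x)$ and $U(x)$ to zero. The rounds of the interval are the
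rounds with $x_t=x$ until it is closed or the run ends. The counter $U(x)$ accumulates
the excess of the realized Lagrangian over the target. If it becomes too negative, then
$x$ raises an \emph{alarm}. The dual player acts only at alarms.

\begin{algorithm}[htp]
\caption{PD-RUN}\label{alg:run}
\begin{algorithmic}[1]
\Require target $g\in[0,1]$, precision $\epsilon\in(0,1]$,
         cap $C\in\{1,2,4,\dots\}\cup\{\infty\}$
\State $c\gets1$; call \texttt{DUAL.INIT}; open an interval at every state
\While{$c\le C$ and rounds remain}
\State Let $t$ be the current round and $x\gets x_t$
\State Play the action drawn by the EXP3-IX copy of $x$; observe $y_t$ and $x_{t+1}$
\State Give that copy the reward $\big(y_t+c-\lambda(x_{t+1})\big)/(1+c)\in[0,1]$
       \label{line:feed}
\State $n(x)\gets n(x)+1$; \ $U(x)\gets U(x)+y_t+\lambda(x)-\lambda(x_{t+1})-g$
\If{$U(x)<-18\,cL\sqrt{A\,n(x)}$}
\State Call \texttt{DUAL.UPDATE}$(x)$ \Comment{alarm at $x$}
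\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:dual} gives two dual players, \Asc{} and \Cen. Both open a new
interval at the state that raised the alarm, and both open new intervals at all states
when $c$ changes. Hence each interval has a single scale.

\subsection{PD-TS Algorithm}

PD-TS (Algorithm~\ref{alg:ts}) has a tuning parameter $B\in[1,T]$. The choice $B=1$
uses no prior knowledge. Each cap $C$ is paired with the precision
\begin{equation}\label{eq:eps}
\epsilon_C:=\frac{C^2}{B}\sqrt{\frac{S^3A}{T}}\quad\text{for \Cen},
\qquad\qquad
\epsilon_C:=\sqrt{\frac{C^3}{B}}\Big(\frac{SA}{T}\Big)^{1/3}\quad\text{for \Asc}.
\end{equation}
Runs with larger caps are more costly, so they use a coarser grid of targets. Each run
starts from the state in which the previous one ended.

\begin{algorithm}[htp]
\caption{PD-TS}\label{alg:ts}
\begin{algorithmic}[1]
\Require $T$, $X$, $\mathcal A$, $\delta$, $B$, a dual player
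\State List all pairs $(C,g)$ with $C\in\{1,2,4,\dots\}$, $\epsilon_C\le1$, and
       $g\in\epsilon_C\mathbb Z\cap[0,1]$
\For{each pair $(C,g)$, in non-increasing order of $g-\epsilon_C$, while rounds remain}
\State Execute PD-RUN$(g,\epsilon_C,C)$
\EndFor
\State Play arbitrarily in any remaining rounds
\end{algorithmic}
\end{algorithm}

\section{Primal and Dual Algorithms}\label{sec:players}

We first state the guarantee of the primal player and determine what an alarm reveals.
We then describe two ways for the dual player to use this information. The proofs are
in Appendix~\ref{app:players}.

\subsection{Interval Regret}

\citet{germano} need a regret bound on all intervals, since their multipliers move at
every round. Our dual players announce when an interval begins. Restarting the primal
player at that moment gives a bound that scales with the length of the interval, even
under bandit feedback. A \emph{prefix} of an interval is the set of its first $n$
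rounds, for some $n\ge1$.

\begin{lemma}\label{lem:primal}
There is an event $E$ of probability at least $1-\delta$ on which the following holds.
For every prefix $I$ of an interval with scale $c$, and every
$p\in\Delta(\mathcal A)$,
\[
\sum_{t\in I}\Lag_t(p,\lambda_t)-
\sum_{t\in I}\big(y_t+\lambda_t(x_t)-\lambda_t(x_{t+1})\big)\le18\,cL\sqrt{A|I|}.
\]
\end{lemma}

For a state $x$ and a multiplier $\lambda$, define the \emph{sector}
\[
\mathcal K_x(\lambda):=\big\{\theta\in\mathbb R^X:\
\lambda(x)-\theta(x)\ge\lambda(x')-\theta(x')\ \ \forall x'\in X\big\}.
\]
If $\theta\in\mathcal K_x(\lambda)$, then every transition out of $x$ is worth at least
as much under $\lambda$ as under $\theta$. This comparison does not involve the
transition probabilities, so the opponent cannot affect it.

\begin{lemma}\label{lem:alarm}
Suppose that $E$ occurs and that a run satisfies Condition~\ref{cond}. Let $I$ be a
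prefix of an interval of that run at state $x$. If
$\lambda^\circ\in\mathcal K_x(\lambda_t)$ for all $t\in I$, then no alarm is raised at
the last round of $I$.
\end{lemma}

\subsection{ASCENT and CENTER Algorithms}\label{sec:dual}

The first dual player takes a small step in the coordinate whose constraint is
violated. The second keeps a set of candidates for $\lambda^\circ$ and relies on the
tropical centerpoint theorem \citep{gartner,comaneci}. For completeness, we prove the
version that we need.

\begin{lemma}\label{lem:center}
For every finite nonempty $\Theta\subseteq[0,c]^X$ there is $\lambda\in[0,c]^X$, called
a \emph{center} of $\Theta$, such that
$|\Theta\cap\mathcal K_x(\lambda)|\ge|\Theta|/S$ for all $x\in X$.
\end{lemma}

\paragraph{Initialization}
Let $\Theta_c:=(\epsilon\mathbb Z\cap[0,c])^X$. \Asc{} sets $\lambda$ to the zero
vector. \Cen{} sets $\Theta\gets\Theta_1$ and lets $\lambda$ be a center of $\Theta$.

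\paragraph{Update}
Algorithm~\ref{alg:dual} gives the two updates. Neither of them uses $\sigma$, and
neither places any limit on the scale.

\begin{algorithm}[htp]
\caption{\texttt{DUAL.UPDATE}}\label{alg:dual}
\begin{algorithmic}[1]
\Procedure{\texttt{ASCENT.UPDATE}}{$x$}
\State $\lambda(x)\gets\lambda(x)+\epsilon$; open an interval at $x$
\If{$\lambda(x)>c$}
\State $c\gets2c$; open an interval at every state
\EndIf
\EndProcedure
\Procedure{\texttt{CENTER.UPDATE}}{$x$}
\State $\Theta\gets\Theta\setminus\mathcal K_x(\lambda)$
\If{$\Theta=\emptyset$}
\State $c\gets2c$; \ $\Theta\gets\Theta_c$
\EndIf
\State $\lambda\gets$ a center of $\Theta$; open an interval at every state
\EndProcedure
\end{algorithmic}
\end{algorithm}

Both updates keep $\lambda\in[0,c]^X$. For \Asc{} this follows from
$\epsilon\le1\le c$, and for \Cen{} from Lemma~\ref{lem:center}. The two players differ
in how many intervals they need.

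\begin{lemma}\label{lem:count}
A run with precision $\epsilon$ has at most $M(c,\epsilon)$ nonempty intervals of scale
$c$, where
\[
M(c,\epsilon):=\frac{2Sc}{\epsilon}\quad\text{for \Asc},\qquad\qquad
M(c,\epsilon):=S^3\ln\frac{6c}{\epsilon}\quad\text{for \Cen}.
\]
\end{lemma}

\section{Theoretical Results}\label{sec:results}

We begin by bounding the multipliers. We then treat a known target
(Section~\ref{sec:known}) and an unknown value (Section~\ref{sec:unknown}), and we
specialize the latter to games (Section~\ref{sec:games}). Complete proofs are in
Appendix~\ref{app:results}.

\begin{theorem}\label{thm:bounded}
Suppose that $E$ occurs and that a run satisfies Condition~\ref{cond} for some
$\sigma\ge1$. Then, with either dual player, throughout the run
\[
\|\lambda\|_\infty\le c\le c_\sigma<2\sigma .
\]
In particular, if its cap is at least $c_\sigma$, the run continues until round $T$.
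\end{theorem}

\begin{proof}[Proof sketch]
For \Asc, consider the first coordinate $x$ that would rise above $\lambda^\circ(x)$.
On the interval just before, $\lambda^\circ$ lies in the sector of $x$. The interval
regret of the primal player bounds the Lagrangian there from below, and the alarm
bounds it from above. The two bounds are incompatible. For \Cen, the same contradiction
shows that $\lambda^\circ$ is never discarded, so the candidates never run out at scale
$c_\sigma$.
\end{proof}

The next lemma bounds the loss of a run. It is deterministic, and it also holds for
infeasible targets.

\begin{lemma}\label{lem:loss}
Let $\mathcal T$ be the set of rounds of a run with target $g$. If its nonempty
intervals have lengths $n_j$ and scales $c_j$, then
\[
\sum_{t\in\mathcal T}(g-y_t)\le21L\sqrt A\,\sum_jc_j\sqrt{n_j}.
\]
Moreover, if all $c_j$ are at most $\bar c\in\{1,2,4,\dots\}$, then
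$\sum_jc_j^2\le\frac43\bar c^{\,2}M(\bar c,\epsilon)$.
\end{lemma}

\subsection{Known Target Setting}\label{sec:known}

If a feasible target is given, a single run without a cap suffices. By
Theorem~\ref{thm:bounded}, it adapts to the unknown size $\sigma$.

\begin{theorem}\label{thm:known}
Execute PD-RUN$(g,1/T,\infty)$ with \Cen. With probability at least $1-\delta$, for
every $\sigma\ge1$ such that $g+1/T\le\OPT(\sigma)$,
\[
\sum_{t=1}^T(g-y_t)\le49\,\sigma L\sqrt{S^3AT\ln(12\sigma T)}.
\]
\end{theorem}

\subsection{Unknown Value Setting}\label{sec:unknown}

PD-TS may try on the order of $\sqrt T$ infeasible targets, so we cannot charge
$\sqrt T$ to each of them. However, a run whose target exceeds the benchmark by $\mu$
either ends quickly or earns a surplus. Its net cost is proportional to $1/\mu$, and
these costs form a harmonic series. This gives our main result.

\begin{theorem}\label{thm:main}
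Let $B\in[1,T]$. With probability at least $1-\delta$, simultaneously for all
$\sigma\ge1$, PD-TS with \Cen{} satisfies
\[
R_T(\sigma)\le\Big(\frac{12\sigma^2}{B}+147L^5B\Big)\sqrt{S^3AT}.
\]
Likewise, PD-TS with \Asc{} satisfies
\[
R_T(\sigma)\le\Big(9\sqrt{\frac{\sigma^3}{B}}+294L^4B\Big)(SA)^{1/3}T^{2/3}.
\]
\end{theorem}

Both bounds are linear in $\sigma$ when $B=\sigma$. With \Asc, the algorithm stores
$\mathcal O(SA+\log T)$ numbers and needs as many operations per round, since the list
of targets can be generated on the fly. With \Cen, computing a center is a linear
program whose size is polynomial in $|\Theta|\le(1+c/\epsilon)^S$.

Every algorithm has regret $\Omega(\sqrt{AT})$ for $T\ge A$, already with one state and
fixed reward distributions \citep{auer}. So the first bound is optimal in $T$ and $A$
up to logarithmic factors.

\subsection{Stochastic Games Setting}\label{sec:games}

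\paragraph{Average-Reward Games}
Consider a finite zero-sum stochastic game with rewards in $[0,1]$. Let $V_\gamma(x)$
be the value from state $x$ of the sum of rewards discounted by $\gamma\in(0,1)$. The
limit $v(x):=\lim_{\gamma\to1}(1-\gamma)V_\gamma(x)$ exists \citep{bewley} and is the
value of the average-reward game \citep{mertens}. Let $v:=\min_xv(x)$.

The game has \emph{diameter} at most $D\ge1$ if, for every stationary strategy of the
opponent and all states $x,x'$, the learner has a strategy that reaches $x'$ from $x$
in at most $D$ expected steps. This is the weaker of the two assumptions of
\citet{wei17}.

\begin{corollary}\label{cor:avg}
Against any opponent, with probability at least $1-\delta$, PD-TS with \Cen{} has the
following guarantees.
\begin{enumerate}
\item If the diameter is at most $D\le T$, then $v(x)=v$ for all $x$, and
\[
Tv-\sum_{t=1}^Ty_t\le
\begin{cases}
\tO\big(D\sqrt{S^3AT}\big)&\text{if }B=D,\\[2pt]
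\tO\big(D^2\sqrt{S^3AT}\big)&\text{if }B=1.
\end{cases}
\]
\item In every fixed finite game, with $B=1$ and fixed $\delta$, we have
$Tv-\sum_{t=1}^Ty_t\le o(T)$.
\end{enumerate}
\end{corollary}

\paragraph{Episodic Games}
Consider $K$ episodes of a simultaneous-move game with $H$ steps, $N$ states per step,
rewards in $[0,1]$, a fixed initial state, and value $V^*$. We view the episodes as one
trajectory with $S=NH$ and $T=KH$.

\begin{corollary}\label{cor:epi}
Against any opponent, with probability at least $1-\delta$, PD-TS with \Cen{} and $B=H$
satisfies
\[
KV^*-\sum_{t=1}^{KH}y_t\le\tO\big(H^3\sqrt{N^3AK}\big).
\]
\end{corollary}

The bound of \citet{tian} is $\tO(H^2(NA)^{1/3}K^{2/3})$. They measure each episode by
its conditional expected reward. By the Azuma--Hoeffding inequality, this changes the
regret by only $\tO(H\sqrt K)$ with high probability.

\appendix

\section{Related Works}\label{app:rel}

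We first review regret bounds for stochastic games, and then the sources of the
techniques that we use.

\paragraph{Games with Observed Opponent Actions}
\citet{brafman} learn to secure nearly the value in polynomial time. \citet{wei17}
extend the optimistic approach of \citet{jaksch} to average-reward games. Under a
finite diameter, their regret is $\tO(DS\sqrt{A'T}+(DS^2A'T^2)^{1/3})$, where $A'$ is
the number of joint actions. \citet{jafarnia} obtain a Bayesian bound without the second
term, and \citet{xie} obtain $\sqrt T$ regret in episodic games. These algorithms
estimate quantities indexed by the action of the opponent, which is impossible in our
setting. In MDPs, where there is no opponent, \citet{boone} attain the minimax rate
without prior knowledge of the size of the bias function.

\paragraph{Games with Hidden Opponent Actions}
Running one adversarial bandit per state, with rewards built from an estimate of the
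next state's value, is the principle of V-learning \citep{bai}. \citet{tian} use it
against an arbitrary opponent. They also show that competing with the best policy in
hindsight costs exponentially in the horizon, which motivates the value as a benchmark.
\citet{liu} strengthen that benchmark by restricting the opponent to the strategies it
actually used; $\OPT(\sigma)$ is in the same spirit. Their bounds improve when the
opponent varies little. \citet{appel} use a robust decision-estimation coefficient to
obtain $\sqrt K$ regret, without computational efficiency, in episodic robust MDPs with
a separate uncertainty set for each state--action pair. In a simultaneous-move game,
the corresponding benchmark is what deterministic policies can secure, and this can be
smaller than the value by a constant per round.

\paragraph{Primal-Dual Methods with Interval Regret}
The argument behind Lemma~\ref{lem:alarm} and Theorem~\ref{thm:bounded} is adapted from
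\citet{germano}, as is the rescaling of the primal feedback by the current size of the
multipliers. \citet{castiglioni} and \citet{bernasconi} develop the same principle for
auctions and for bandits with constraints. In those works the multipliers belong to
external constraints, and the argument bounds their norm. Here they belong to the
dynamics, and the argument is applied to one state at a time in order to locate them.

\paragraph{Search Procedures}
\Asc{} resembles both the optimistic updates of V-learning and the lifting algorithm
for energy games \citep{brim}. Lemma~\ref{lem:center} is known \citep{gartner}, and our
proof uses the tropical median studied by \citet{comaneci}. \citet{chen} repeatedly cut
a non-convex candidate set at a balanced point to compute fixed points of
$\ell_\infty$-contractions with few queries. \Cen{} follows that pattern, but it has no
access to the map: it learns only the name of one state with a deficit, and it pays
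regret for that information. Our handling of the unknown size is in the spirit of
regret balancing \citep{pacchiano}, with the same quadratic price.

\section{Events}\label{app:events}

We may assume that at each round $t$, before $a_t$ is drawn, an outcome
$(y_t(a),x_{t+1}(a))\sim\nu_t(\cdot|a)$ is generated for every action $a$. The action
$a_t$ is independent of these outcomes given the past, and only its own outcome is
revealed. This does not change the law of the interaction. With $c$ the scale at round
$t$, let
\[
z_t(a):=\frac{y_t(a)+c-\lambda_t(x_{t+1}(a))}{1+c}\in[0,1],\qquad
\bar z_t(a):=\frac{r_t(a)+c-\sum_{x'}P_t(x'|a)\lambda_t(x')}{1+c}.
\]
Then $z_t(a_t)$ is the reward used in Line~\ref{line:feed} of Algorithm~\ref{alg:run},
and $\bar z_t(a)$ is the mean of $z_t(a)$ given the past and $\nu_t$.

\medskip\noindent\textbf{Event $E^{\mathsf P}$:} for every prefix $I$ of every interval
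and every $a\in\mathcal A$,
\[
\sum_{t\in I}\big(z_t(a)-z_t(a_t)\big)\le8L\sqrt{A|I|}.
\]

\noindent\textbf{Event $E^{\mathsf Z}$:} for every prefix $I$ of every interval and
every $a\in\mathcal A$,
\[
\sum_{t\in I}\big(\bar z_t(a)-z_t(a)\big)\le\sqrt{|I|L/2}.
\]

We set $E:=E^{\mathsf P}\cap E^{\mathsf Z}$. This event does not refer to $\sigma$,
$\pi^\circ$, or $\lambda^\circ$, and all arguments after Lemma~\ref{lem:primal} are
deterministic. These three objects may therefore be chosen in hindsight.

\section{Omitted Proofs of Section~\ref{sec:players}}\label{app:players}

\subsection{Interval Regret}

We use the following published bound. EXP3-IX is run on the losses $1-z$, with the
horizon-free parameters $\eta_k=2\gamma_k=\sqrt{\ln(A)/(Ak)}$ at its $k$-th step.

\begin{lemma}[{\citealp[Theorem~1]{neu}}]\label{lem:neu}
Let the reward vectors $z_k\in[0,1]^{\mathcal A}$ be chosen by an adversary that may
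depend on the past actions. For every fixed $n\ge1$ and $\delta'\in(0,1)$, with
probability at least $1-\delta'$, EXP3-IX satisfies
\[
\max_{a}\sum_{k=1}^n\big(z_k(a)-z_k(a_k)\big)\le
4\sqrt{An\ln A}+\Big(2\sqrt{\tfrac{An}{\ln A}}+1\Big)\ln\frac2{\delta'} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
Fix $t_0,n\in[T]$. Whether $t_0$ is the first round of an interval is determined before
the outcomes and the action of round $t_0$ are drawn. Condition on such a history. The
EXP3-IX copy of this interval then faces an adaptive adversary, consisting of the
environment and the rest of the algorithm. If the interval ends after fewer than $n$
rounds, extend it by fictitious rounds with $z\equiv\bar z\equiv0$.

Apply Lemma~\ref{lem:neu} with $\delta'=\delta/(2T^2)$. Since $\ln(2/\delta')\le L$,
$\ln2\le\ln A\le L$, and $L\ge1$, its right-hand side is at most $8L\sqrt{An}$. A union
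bound over $t_0$ and $n$ shows that $E^{\mathsf P}$ fails with probability at most
$\delta/2$.

For fixed $a$, the terms $\bar z_t(a)-z_t(a)$ along the interval are martingale
differences, each lying in a predictable range of length one. By the Azuma--Hoeffding
inequality, the sum of the first $n$ of them exceeds $\sqrt{nL/2}$ with probability at
most $e^{-L}=\delta/(4AT^2)$. A union bound over $t_0$, $n$, and $a$ shows that
$E^{\mathsf Z}$ fails with probability at most $\delta/4$.

Finally, for every round $t$ of an interval with scale $c$,
\[
\Lag_t(p,\lambda_t)-\big(y_t+\lambda_t(x_t)-\lambda_t(x_{t+1})\big)
=(1+c)\sum_ap(a)\big(\bar z_t(a)-z_t(a_t)\big).
\]
On $E$, the sum over $t\in I$ is at most
$(1+c)\cdot9L\sqrt{A|I|}\le18cL\sqrt{A|I|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alarm}]
Let $t\in I$, so that $x_t=x$. The inclusion $\lambda^\circ\in\mathcal K_x(\lambda_t)$
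says that
\[
\lambda_t(x)-\lambda_t(x')\ge\lambda^\circ(x)-\lambda^\circ(x')\qquad\forall x'\in X.
\]
The Lagrangian is non-decreasing in these differences. Together
with~\eqref{eq:slater}, this gives
$\Lag_t(\pi^\circ(x),\lambda_t)\ge\Lag_t(\pi^\circ(x),\lambda^\circ)\ge g$. Now apply
Lemma~\ref{lem:primal} with $p=\pi^\circ(x)$. At the last round of $I$ we have
$n(x)=|I|$ and
\[
U(x)\ge\sum_{t\in I}\big(\Lag_t(\pi^\circ(x),\lambda_t)-g\big)-18cL\sqrt{A|I|}
\ge-18cL\sqrt{A\,n(x)} .
\]
Hence no alarm is raised.
\end{proof}

\subsection{Centers and Number of Intervals}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Consider the convex, piecewise linear function
\[
F(\lambda):=\frac1{|\Theta|}\sum_{\theta\in\Theta}\max_{x\in X}
\big(\lambda(x)-\theta(x)\big)-\frac1S\sum_{x\in X}\lambda(x).
\]
Adding a constant to all entries of $\lambda$ does not change $F$. If
$\min_x\lambda(x)=0$, then the mean entry is at most $(1-1/S)\|\lambda\|_\infty$, and
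so $F(\lambda)\ge\|\lambda\|_\infty/S-c$. Therefore $F$ has a global minimizer
$\lambda$ with $\min_x\lambda(x)=0$.

Fix $x\in X$. The right derivative of $\max_{x'}(\lambda(x')-\theta(x'))$ with respect
to $\lambda(x)$ equals $1$ if $\theta\in\mathcal K_x(\lambda)$, and $0$ otherwise. The
right derivative of $F$ is thus $|\Theta\cap\mathcal K_x(\lambda)|/|\Theta|-1/S$, and
it is non-negative by optimality.

It remains to check that $\lambda\le c$. Choose $x$ with $\lambda(x)=0$ and
$\theta\in\Theta\cap\mathcal K_x(\lambda)$, a set that we have just shown to be
nonempty. Then $\lambda(x')\le\theta(x')-\theta(x)\le c$ for every $x'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
With \Asc, $S$ intervals are opened when scale $c$ begins. One more is opened at each
alarm that leaves the scale unchanged. Such an alarm raises one coordinate by
$\epsilon$ and keeps it at most $c$, and coordinates never decrease. So there are at
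most $Sc/\epsilon$ such alarms, and at most $S+Sc/\epsilon\le2Sc/\epsilon$ intervals.

With \Cen, scale $c$ begins with $|\Theta|\le(1+c/\epsilon)^S$. By
Lemma~\ref{lem:center}, each alarm multiplies $|\Theta|$ by at most
$1-1/S\le e^{-1/S}$. If a $k$-th center is computed at this scale, then $\Theta$ is
nonempty after $k-1$ alarms. Hence
\[
k\le1+S^2\ln(1+c/\epsilon)\le S^2\ln(6c/\epsilon),
\]
where we used $c/\epsilon\ge1$ and $2e\le6$. Each center opens $S$ intervals.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:results}}\label{app:results}

\subsection{Bound on the Lagrange Multipliers}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
We already know that $\|\lambda\|_\infty\le c$, so it suffices to show $c\le c_\sigma$.

\emph{The player} \Asc. We claim that $\lambda\le\lambda^\circ$ entrywise throughout
the run. This is true initially. Suppose that it first fails after an alarm at $x$, and
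let $I$ be the interval closed by that alarm. Both $\lambda(x)$ and $\lambda^\circ(x)$
are multiples of $\epsilon$, and $\lambda(x)$ does not change during $I$. Thus, for all
$t\in I$,
\[
\lambda_t(x)=\lambda^\circ(x)\qquad\text{and}\qquad\lambda_t\le\lambda^\circ .
\]
It follows that $\lambda^\circ\in\mathcal K_x(\lambda_t)$ for all $t\in I$, and the
alarm contradicts Lemma~\ref{lem:alarm}. This proves the claim. The scale is doubled
only when $c<\lambda(x)\le\sigma\le c_\sigma$, and in that case $2c\le c_\sigma$.

\emph{The player} \Cen. Suppose that the run reaches scale $c_\sigma$. At that moment
$\Theta=\Theta_{c_\sigma}$, which contains $\lambda^\circ$ by~\eqref{eq:slater}. The
vector $\lambda^\circ$ can be removed only by an alarm at a state $x$ with
$\lambda^\circ\in\mathcal K_x(\lambda)$. Since \Cen{} reopens all intervals whenever it
changes $\lambda$, the multiplier is constant on the interval closed by that alarm.
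Lemma~\ref{lem:alarm} therefore excludes it. So $\Theta$ stays nonempty, and the scale
is not doubled again.
\end{proof}

\subsection{Loss of a Single Run}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Let $U_j$ be the final value of the counter of the $j$-th nonempty interval. No alarm
is raised in its first $n_j-1$ rounds, and its last round lowers the counter by at most
$g+c_j\le2c_j$. Hence
\begin{equation}\label{eq:U}
-U_j\le18c_jL\sqrt{An_j}+2c_j .
\end{equation}
The nonempty intervals partition $\mathcal T$, so
\begin{equation}\label{eq:split}
\sum_{t\in\mathcal T}(g-y_t)=-\sum_jU_j+
\sum_{t\in\mathcal T}\big(\lambda_t(x_t)-\lambda_t(x_{t+1})\big).
\end{equation}
Cut $\mathcal T$ after every alarm. On each resulting block of consecutive rounds, the
multiplier and the scale $c$ are constant. The last sum in~\eqref{eq:split} telescopes
on the block to at most $c$. The final round of a block has an alarm or ends the run,
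so it is the final round of an interval with scale $c$. Different blocks give different
intervals. The last sum in~\eqref{eq:split} is therefore at most $\sum_jc_j$.
With~\eqref{eq:U}, we obtain
\[
\sum_{t\in\mathcal T}(g-y_t)\le\sum_j\big(18c_jL\sqrt{An_j}+3c_j\big)
\le21L\sqrt A\sum_jc_j\sqrt{n_j}.
\]
For the second claim, $M(\cdot,\epsilon)$ is increasing, so Lemma~\ref{lem:count} gives
$\sum_jc_j^2\le M(\bar c,\epsilon)\,\bar c^{\,2}\sum_{i\ge0}4^{-i}$.
\end{proof}

\subsection{Analysis with a Known Target}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Suppose that $E$ occurs. The run covers all rounds, so $\sum_jn_j=T$. By
Theorem~\ref{thm:bounded}, its scales are at most $c_\sigma<2\sigma$.
Lemma~\ref{lem:loss} and the Cauchy--Schwarz inequality give
\[
\sum_{t=1}^T(g-y_t)\le21L\sqrt{AT\sum_jc_j^2}
\le21L\sqrt{AT\cdot\tfrac{16}{3}\sigma^2S^3\ln(12\sigma T)} .
\]
The result follows from $21\sqrt{16/3}<49$.
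\end{proof}

\subsection{Analysis with an Unknown Value}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $E$ occurs, and fix $\sigma\ge1$. Let $\epsilon^*:=\epsilon_{c_\sigma}$.
If $\OPT(\sigma)<\epsilon^*$, then $R_T(\sigma)\le\epsilon^*T$, and
inequality~\eqref{eq:total} below holds trivially. So assume
$\epsilon^*\le\OPT(\sigma)\le1$.

\paragraph{Step 1: a run that is never abandoned.}
Let
\[
g^*:=\epsilon^*\big(\lfloor\OPT(\sigma)/\epsilon^*\rfloor-1\big)\in[0,1],
\qquad w:=g^*-\epsilon^* .
\]
Then $g^*+\epsilon^*\le\OPT(\sigma)\le w+3\epsilon^*$. The pair $(c_\sigma,g^*)$ is in
the list of PD-TS and satisfies Condition~\ref{cond}. By Theorem~\ref{thm:bounded}, if
its run starts, then it lasts until round $T$. Thus every round belongs to some run.
By the order of the list, every executed pair $(C,g)$ satisfies $g-\epsilon_C\ge w$.

\paragraph{Step 2: the cost of one run.}
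Consider an executed pair $(C,g)$, with set of rounds $\mathcal T$, and let
$\mu:=g-w\ge\epsilon_C$. Its nonempty intervals have scales at most $C$. We use
Lemma~\ref{lem:loss} and the inequality $\beta\sqrt n-\mu n\le\beta^2/(4\mu)$ to get
\begin{equation}\label{eq:run}
\sum_{t\in\mathcal T}(w-y_t)
\le\sum_j\Big(21L\sqrt A\,c_j\sqrt{n_j}-\mu n_j\Big)
\le\frac{441L^2A}{4\mu}\sum_jc_j^2
\le\frac{147L^2AC^2M(C,\epsilon_C)}{\mu}.
\end{equation}

\paragraph{Step 3: summing over the runs.}
Fix a cap $C$. Its executed targets are distinct multiples of $\epsilon_C$, each at
least $w+\epsilon_C$. So the $i$-th smallest has $\mu\ge i\epsilon_C$. Every executed
run takes at least one round, and $\sum_{i\le T}1/i\le1+\ln T\le L$. Summing
\eqref{eq:run} over all runs and adding $T(\OPT(\sigma)-w)$ yields
\begin{equation}\label{eq:total}
R_T(\sigma)\le3\epsilon^*T+
\sum_{C:\,\epsilon_C\le1}\frac{147L^3AC^2M(C,\epsilon_C)}{\epsilon_C}.
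\end{equation}
Since $B\le T$, both choices in~\eqref{eq:eps} force $C\le T$ whenever
$\epsilon_C\le1$. The sum therefore has at most $1+\log_2T\le L$ terms.

\paragraph{Step 4: the two dual players.}
For \Cen, we have $C/\epsilon_C\le B\sqrt T\le T^{3/2}$, and so
$M(C,\epsilon_C)\le S^3L$. Each term of the sum in~\eqref{eq:total} is then at most
$147L^4B\sqrt{S^3AT}$. Moreover, $c_\sigma<2\sigma$ gives
$3\epsilon^*T\le12(\sigma^2/B)\sqrt{S^3AT}$.

For \Asc, each term equals
\[
\frac{294L^3SAC^3}{\epsilon_C^2}=294L^3B\,(SA)^{1/3}T^{2/3},
\]
and $3\epsilon^*T\le3\sqrt{8\sigma^3/B}\,(SA)^{1/3}T^{2/3}$, where $3\sqrt8<9$.
Substituting into~\eqref{eq:total} proves both bounds.
\end{proof}

\subsection{Analysis for Stochastic Games}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
Let $r(x,a,b)$ and $P(\cdot|x,a,b)$ be the mean rewards and the transitions of the
game. By \citet{shapley}, both players have optimal stationary strategies in the
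discounted game, and the learner has a policy $\pi_\gamma$ such that
\[
\sum_a\pi_\gamma(x)(a)\Big(r(x,a,b)+\gamma\sum_{x'}P(x'|x,a,b)V_\gamma(x')\Big)
\ge V_\gamma(x)\qquad\forall x,b .
\]
Set $\lambda(x):=\gamma\big(\max_{x'}V_\gamma(x')-V_\gamma(x)\big)$. Averaging the
inequality over $b\sim\mu_t$ and subtracting $\gamma V_\gamma(x_t)$ gives
$\Lag_t(\pi_\gamma(x_t),\lambda)\ge(1-\gamma)V_\gamma(x_t)$ at every round. Since
$0\le(1-\gamma)V_\gamma\le1$, we obtain
\begin{equation}\label{eq:disc}
\OPT(\sigma)\ge(1-\gamma)\min_xV_\gamma(x)
\quad\text{for all }\sigma\ge\max\{1,\ \max V_\gamma-\min V_\gamma\}.
\end{equation}

For the first claim, fix an optimal stationary strategy of the opponent. Then
$V_\gamma$ is the optimal value function of the resulting MDP. From $x$, the learner
can reach $x'$ after a number of steps $\tau$ with $\mathbb E[\tau]\le D$ and then play
optimally. Rewards are non-negative, so
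\[
V_\gamma(x)\ge\mathbb E[\gamma^\tau]\,V_\gamma(x')
\ge\big(1-(1-\gamma)D\big)V_\gamma(x')\ge V_\gamma(x')-D .
\]
Hence $\max V_\gamma-\min V_\gamma\le D$ for every $\gamma$, and $v(x)$ does not depend
on $x$. Letting $\gamma\to1$ in~\eqref{eq:disc} gives $\OPT(D)\ge v$. The claim now
follows from Theorem~\ref{thm:main} with $\sigma=D$.

For the second claim, take $\gamma=1-T^{-1/8}$ and $\sigma=T^{1/8}$.
By~\eqref{eq:disc}, $\OPT(\sigma)\ge v-o(1)$, where the error depends only on the game
and on $T$. Theorem~\ref{thm:main} with $B=1$ gives
$R_T(\sigma)\le\tO(T^{3/4}\sqrt{S^3A})=o(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:epi}]
The states of the trajectory are pairs $(s,h)$ with $h\in[H]$, and every state at step
$H$ leads to the initial state $(s_1,1)$. Let $V_h(s)\in[0,H-h+1]$ be the value of the
game from step $h$, with $V_{H+1}\equiv0$. By backward induction, there is a policy
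$\pi$ under which, at every $(s,h)$ and against every action of the opponent, the
expected reward plus the expectation of $V_{h+1}$ is at least $V_h(s)$. Define
\[
v:=V^*/H\in[0,1],\qquad \phi(s,h):=V_h(s)-(H-h+1)\,v .
\]
At the successor of a state at step $h<H$, the function $\phi$ equals
$V_{h+1}-(H-h)v$. This also holds for $h=H$, because $\phi(s_1,1)=0$. Consequently,
$\Lag_t(\pi(x_t),-\phi)\ge v$ at every round.

All values of $\phi$ lie in $[-Hv,\,H(1-v)]$. So $\lambda:=H(1-v)-\phi$ belongs to
$[0,H]^X$, and it has the same Lagrangian as $-\phi$. Thus
$T\cdot\OPT(H)\ge KHv=KV^*$. Theorem~\ref{thm:main}, with $\sigma=B=H$, $S=NH$, and
$T=KH$, bounds the regret by
\[
(12+147L^5)\,H\sqrt{(NH)^3AKH}=(12+147L^5)\,H^3\sqrt{N^3AK}.\qedhere
\]
\end{proof}

\end{document}
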